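# Bandit Problems in Networks: The Second-Order Trade-off Between Major and Minor Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the networked bandit problem of Kar, Poor and Cui, one major bandit observes rewards and the minor bandits observe its plays. Their rule gives the major bandit the Lai–Robbins regret up to $o(\log t)$, and each minor bandit regret $o(\log t)$. We determine how far these two error terms can be lowered together, for one-parameter exponential families with means in a bounded interval. Suppose the major bandit samples each inferior population at most $(\log t-g(\log t))/I+O(1)$ times in expectation, where $I$ is the Kullback–Leibler divergence and $g$ is nondecreasing, concave and sublinear. For every good rule, even a centralized one, we bound the lifetime regret of a minor bandit at a small gap $\delta$ from below by a Laplace transform of $\sqrt{1+u}\,e^{g(u)}$. A rule that sends no messages matches this bound, up to an unavoidable term of order $1/\delta$, a constant factor, and an arbitrarily small relative change in the argument of the transform. In particular, if the major bandit saves $a\log\log t$, the best worst-case regret of a minor bandit has order $\delta^{-\max(1,\,a+1/2)}$. For a saving of $(\log t)^\gamma$ we find its exact exponential rate.**

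***Index Terms*—Networked Bandits; Unobservable Rewards; Second-Order Regret; Lower Bounds; Bounded Regret.**

## I. Introduction

### A. Background and Motivation

Kar, Poor and Cui [1] consider $N$ bandits that sample the same $k$ populations. Only bandit 1, the *major* bandit, observes rewards. The *minor* bandits see its plays and may exchange messages along a graph. Let $T^n_t(j)$ count the samples that bandit $n$ takes from population $j$ in $t$ stages. The main result of [1], proved there for Gaussian rewards, is a consensus-based rule under which every inferior population $j$ satisfies

$$\mathbb E\,T^1_t(j)\le\frac{\log t}{I(\theta_j,\theta^*)}+o(\log t),\qquad \mathbb E\,T^n_t(j)=o(\log t)\quad(n\ge2).\tag{1}$$

The leading term cannot be lowered [1], [2]. Any improvement must therefore come from the two $o(\log t)$ terms.

This paper shows that the two terms compete, and finds the rate of exchange between them. We fix $k$ and a one-parameter exponential family with means in a bounded interval. Say that the major bandit *saves* $g$ if its count in (1) is at most $(\log t-g(\log t))/I(\theta_j,\theta^*)+O(1)$. For every nondecreasing concave $g(u)=o(u)$, it can save $g$ while all minor bandits have bounded regret. The price appears in the size of that bound when the best population leads by a small gap $\delta$. Among good rules, meaning those with subpolynomial regret, we obtain the following optimal rates as $\delta\downarrow0$.

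| Saving of the major bandit | Lifetime regret of a minor bandit |
|---|---|
| $a\log\log t$, $\;0\le a\le\frac12$ | order $\delta^{-1}$ |
| $a\log\log t$, $\;a>\frac12$ | order $\delta^{-a-1/2}$ |
| $(\log t)^\gamma$, $\;0<\gamma<1$ | $\exp\big((C+o(1))\,\delta^{-\gamma/(1-\gamma)}\big)$, with $C$ explicit |

The first two rows are worst cases over parameters whose positive gaps are at least $\delta$. In the third row, one mean approaches a tie from above while the others stay fixed. Thus the major bandit can save $\frac12\log\log t$ without changing the order of the minor bandits' regret, and no larger coefficient has this property. The lower bounds allow centralized control, while the upper bounds use no messages.

Bounded regret for an observer is known in related settings. Jung, Kannan and Lutz [3] obtain it by playing the most frequent arm of a player whose regret has light enough tails, such as UCB with a large exploration constant. Decoupled bandits [4]–[6] also admit time-independent regret, of order $k/\delta$ in [5], [6], but there exploration is not charged. The conflict between cumulative regret and the quality of a recommendation goes back to [7]. Fan and Glynn [8] show that near a tie, an efficient rule has linear regret with probability at least roughly $1/t$, and they trade this exponent against the leading constant. Our trade-off keeps the leading constant fixed and concerns the subpolynomial factors in such probabilities.

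For a single bandit, Honda and Takemura [9] obtain a second-order term of order $-\log\log t$. Garivier, Ménard and Stoltz [10] show that this order is optimal under a uniformity assumption; see also [11], [12]. To our knowledge, the dependence of an observer's regret on the second-order term has not been determined before.

Our lower bound combines the change-of-measure inequality of [10] with the $\frac12\log$ penalty for an unknown parameter, familiar from Pollak [13] and Rissanen [14]. The upper bound uses Robbins' method of mixtures [15]. The test that selects populations for exploration is that of DMED [16], with a different threshold.

Section II gives the model and the lower bound. Section III describes the matching rule and derives the table above, and Section IV analyzes the rule. Section V lists open questions. One probability estimate is proved in the Appendix.

### B. Notation

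Logarithms are natural. The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the reward family, its parameter interval, $k$ and $g$. Subscripts indicate further dependence. We write $\mathrm{KL}$ for the divergence between probability measures.

## II. Problem Formulation

### A. Setup

There are $N\ge2$ bandits and $k\ge2$ populations. Population $j$ gives independent rewards with density $f(\cdot,\theta_j)$, where $\theta=(\theta_1,\dots,\theta_k)\in\Theta^k$ is unknown.

**(A.1)** The densities form a nondegenerate one-parameter exponential family, indexed by the mean, with the reward as natural statistic. The set $\Theta=(\theta_-,\theta_+)$ is a bounded interval whose closure $\bar\Theta$ lies in the interior of the set of possible means.

This covers Gaussian rewards with known variance, and Bernoulli, Poisson and exponential rewards. Let $D=\theta_+-\theta_-$, let $\eta$ be the natural parameter, and let $V=1/\eta'$ be the variance. On $\bar\Theta$ we have $0<v_-\le V\le v_+<\infty$.

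We use three standard facts. First, for $y,z\in\bar\Theta$ the divergence $I(y,z)$ is convex in $y$, and

$$I(y,z)=\int_y^z\frac{w-y}{V(w)}\,dw,\qquad \frac{(y-z)^2}{2v_+}\le I(y,z)\le\frac{(y-z)^2}{2v_-}.\tag{2}$$

Second, the log-likelihood ratio of mean $x$ against mean $z$, based on $i$ rewards, is affine in their average $y$, with slope $i(\eta(x)-\eta(z))$. For $y\in\bar\Theta$ it equals

$$i\,[I(y,z)-I(y,x)].\tag{3}$$

Third, call the projection of a sample average onto $\bar\Theta$ the *clipped mean*. The clipped mean $\hat\theta_i$ of $i$ rewards with mean $\mu\in\Theta$ obeys the Chernoff bound

$$\mathbb P(|\hat\theta_i-\mu|\ge\varepsilon)\le2e^{-i\varepsilon^2/(2v_+)}.\tag{4}$$

Let $H_t$ consist of the major bandit's plays and rewards up to stage $t$, together with any auxiliary randomization. An *allocation rule* makes each bandit's play at stage $t+1$ a measurable function of $H_t$. This class contains the distributed rules of [1] and all centralized rules.

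Put $\theta^*=\max_j\theta_j$ and $\Delta_j=\theta^*-\theta_j$. The regret of bandit $n$ is

$$R^n_t(\theta)=\sum_j\Delta_j\,\mathbb E_\theta T^n_t(j),$$

and its *lifetime regret* is $R^n_\infty=\lim_tR^n_t$. As in [1], a rule is *good* if $\sum_nR^n_t(\theta)=o(t^\alpha)$ for every $\theta$ and every $\alpha>0$.

**(A.2)** The function $g:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, and $g(u)=o(u)$.

A rule *saves $g$ at $\theta$* if, for every $j$ with $\Delta_j>0$,

$$\mathbb E_\theta T^1_t(j)\le\frac{\log t-g(\log t)}{I(\theta_j,\theta^*)}+O(1)\qquad(t\to\infty).\tag{5}$$

The remainder may depend on $\theta$ in any way. The rule *saves $g$* if this holds at every $\theta$.

The trade-off is expressed through the normalized Laplace transform

$$\Lambda_g(\sigma)=\sigma\int_0^\infty\sqrt{1+u}\;e^{g(u)-\sigma u}\,du,\qquad\sigma>0.\tag{6}$$

It is the mean of $\sqrt{1+U/\sigma}\,e^{g(U/\sigma)}$ for a standard exponential variable $U$. Hence it is finite, at least $1$, and nonincreasing in $\sigma$.

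### B. A lower bound

A *line* consists of an index $j$ and fixed means for the other $k-1$ populations. We write $m$ for the largest of these means, and $\theta^x$ for the parameter vector on the line with $\theta_j=x$. Define

$$\rho^*(m)=\frac{m-\theta_-}{V(m)\,I(\theta_-,m)}.\tag{7}$$

For unit-variance Gaussian rewards and $\Theta=(0,1)$, this is $2/m$.

**Theorem 1** Let **(A.1)–(A.2)** hold. Fix a good rule, a minor bandit $n$ and a line.

(i) Suppose the rule saves $g$ at $\theta^x$ for all $x$ in a Borel set $X\subset(\theta_-,m)$ of positive Lebesgue measure. Then there are $c,\rho>0$ such that, for all small $\delta>0$,

$$R^n_\infty(\theta^{m+\delta})\ge c\,\Lambda_g(\rho\delta).\tag{8}$$

If $X=(\theta_-,m)$, every $\rho>\rho^*(m)$ may be used. The constant $c$ may depend on the rule, the line, $X$ and $\rho$.

(ii) For all small $\delta>0$, $\;R^n_\infty(\theta^{m+\delta})+R^n_\infty(\theta^{m-\delta})\ge c/\delta$.

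*Proof:* Write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation under $\theta^x$, and $P^t_x$ for the law of $H_t$. We use two facts from [10, Eq. (8) and Lemma 1]. The first is

$$\mathrm{KL}(P^t_x,P^t_y)=I(x,y)\,\mathbb E_xT^1_t(j).\tag{9}$$

The second is that, for probability measures $P,Q$ and a random variable $\zeta$ with values in $[0,1]$,

$$\mathrm{KL}(P,Q)\ge\mathbb E_P[\zeta]\,\log\frac1{\mathbb E_Q[\zeta]}-\log2.\tag{10}$$

In the proof of (i), $u=\log t$. Constants may depend on the rule, the line, $X$ and $\rho$, but not on $t$, $x$ or $\delta$.

*Step 1: uniform bounds on a subset of $X$.* The function

$$x\mapsto\frac{m-x}{V(m)I(x,m)}$$

is continuous on $[\theta_-,m)$ and equals $\rho^*(m)$ at $\theta_-$. Replace $X$ by a subset of positive measure that is bounded away from $m$, and let $\rho$ exceed the supremum of this function on $X$. If $X=(\theta_-,m)$, a short interval next to $\theta_-$ allows any given $\rho>\rho^*(m)$. By (2), there is $\delta_0>0$ such that

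$$I(x,m+\delta)\le(1+\rho\delta)\,I(x,m)\qquad(x\in X,\ 0<\delta\le\delta_0).\tag{11}$$

By (5) and goodness, each $x\in X$ has an integer $B$ such that, for all $t\ge1$,

$$I(x,m)\,\mathbb E_xT^1_t(j)\le u-g(u)+B,\qquad \mathbb E_xT^n_t(j)\le B\sqrt t.\tag{12}$$

These expectations are Borel functions of $x$. We may therefore shrink $X$ once more, keeping positive measure, so that one $B$ serves for all $x\in X$.

*Step 2: the history reveals $x$ to accuracy $u^{-1/2}$.* Fix $\lambda\in(m,\theta_+)$. Choose $\beta>0$ with $\beta I(x,\lambda)\le1/8$ for all $x\in\bar\Theta$. For large $t$, put $q=\lfloor\beta u\rfloor$ and $A=\{T^1_t(j)<q\}$.

Generate the rewards of each population in advance. Then $A$ is determined by the first $q$ rewards of population $j$, the rewards of the other populations, and the randomization. If $Z$ is the log-likelihood ratio of $x$ against $\lambda$ for those $q$ rewards, then

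$$\mathbb P_x(A)\le e^{u/4}\,\mathbb P_\lambda(A)+\mathbb P_x(Z>u/4).$$

Goodness at $\theta^\lambda$ gives $\mathbb E_\lambda[t-T^1_t(j)]\le K\sqrt t$, so $\mathbb P_\lambda(A)\le Kt^{-1/2}$. Under $\mathbb P_x$, the variable $Z$ has mean at most $u/8$ and variance at most $Ku$. Chebyshev's inequality now gives $\mathbb P_x(A)\le K/u$.

Let $\hat x$ be the clipped mean of the first $q$ rewards of population $j$ if $A$ fails, and let $\hat x=m$ on $A$. This is a function of $H_t$, and

$$\mathbb E_x(\hat x-x)^2\le v_+/q+D^2\,\mathbb P_x(A)\le K/u.$$

Draw $x$ from the uniform law $\omega$ on $X$, and let $\mathcal I_t$ be the mutual information between $x$ and $H_t$. The Gaussian law has the largest entropy for a given second moment. With $|X|$ denoting Lebesgue measure, it follows that

$$\mathcal I_t\ge\log|X|-\tfrac12\log(2\pi eK/u)\ge\tfrac12\log u-K.\tag{13}$$

*Step 3: change of measure.* Let $\bar P=\int P^t_x\,d\omega(x)$ and $Q=P^t_{m+\delta}$. The chain rule for divergence gives the equality below, and (9), (11), (12) and (13) give the inequality:

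$$\mathrm{KL}(\bar P,Q)=\int\mathrm{KL}(P^t_x,Q)\,d\omega(x)-\mathcal I_t\le u-g(u)-\tfrac12\log u+\rho\delta u+K.\tag{14}$$

Take $t=2^p$. Let $\zeta$ be the fraction of the stages in $(t/2,t]$ at which bandit $n$ does not sample $j$. By (12), $\mathbb E_{\bar P}\zeta\ge1-2B/\sqrt t$.

Combine (10) with (14). The right side of (14) is at most $Ku$, so dividing by $1-2B/\sqrt t$ adds only a bounded amount. Hence there is $p_0$, independent of $\delta$, such that

$$\mathbb E_{m+\delta}\,\zeta\ge\frac ct\,\sqrt u\;e^{g(u)-\rho\delta u}\qquad(p\ge p_0,\ \delta\le\delta_0).\tag{15}$$

*Step 4: summing the blocks.* Under $\theta^{m+\delta}$, every play other than $j$ costs at least $\delta$. Put $u_p=p\log2$. Since $g$ is nondecreasing, (15) yields

$$R^n_\infty(\theta^{m+\delta})\ge c\,\delta\sum_{p\ge p_0}\sqrt{u_p}\,e^{g(u_p)-\rho\delta u_p}\ge c\,\rho\delta\int_{u_{p_0}}^\infty\sqrt{1+u}\,e^{g(u)-\rho\delta u}\,du.$$

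The part of $\Lambda_g(\rho\delta)$ that comes from $[0,u_{p_0}]$ is at most $K\delta$, whereas $\Lambda_g\ge1$. This proves (i).

Part (ii) is the usual two-point argument. For $t\le v_-/(4\delta^2)$, (2), (9) and Pinsker's inequality bound the total variation distance between $P^t_{m+\delta}$ and $P^t_{m-\delta}$ by $1/2$. Consider any such stage. The probability that bandit $n$ avoids $j$ under $\theta^{m+\delta}$ and the probability that it samples $j$ under $\theta^{m-\delta}$ sum to at least $1/2$. Each of these errors costs at least $\delta$, and summing over the stages proves (ii). ∎

**Remark 2** The two factors in (6) have different origins. The factor $e^{g(u)}$ is the increase in error probability caused by collecting less evidence. The factor $\sqrt{1+u}$ counts the values of $\theta_j$ that the data can distinguish, each of which gives a separate way to be misled.

The saving is made by one bandit, whereas (8) is paid by each of the other $N-1$. This cost is therefore not diluted by the size of the network. It does accrue late: for logarithmic $g$, the integral (6) is dominated by stages with $\log t$ of order $1/\delta$.

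## III. A Matching Allocation Rule Without Messages

Define the thresholds

$$\ell_r=\max\{1,\ \log r-g(\log r)\},\qquad r\ge1.$$

The function $u-g(u)$ is convex and is nonpositive at $0$, so $\ell_r$ is nondecreasing in $r$.

**$\mathcal{SA}_g$: A Silent Allocation Rule.**

*Major bandit:* In the first $k$ stages it samples each population once and records the rewards. Later stages are grouped into rounds $r=1,2,\dots$, each consisting of $k+1$ slots numbered $0,\dots,k$.

At the start of round $r$, let $i_j$ be the number of recorded rewards of population $j$, and let $\hat\theta(j)$ be their clipped mean. The *leader* $J_r$ is the smallest index that maximizes $\hat\theta(j)$. Population $j$ is *active* in the round if

$$i_j\,I\big(\hat\theta(j),\hat\theta(J_r)\big)\le\ell_r.\tag{16}$$

In particular, the leader is active.

In slot $0$ the major bandit samples $J_r$. In slot $j\ge1$ it samples population $j$ and records the reward if $j$ is active, and otherwise it samples $J_r$. No other rewards are recorded.

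*Minor bandits:* Each samples population 1 during the first $k+1$ stages. Afterwards it repeats the play that the major bandit made in the most recent completed slot $0$.

**Theorem 3** Let **(A.1)–(A.2)** hold and let $\mathcal{SA}_g$ be used.

(i) The rule saves $g$ at every $\theta\in\Theta^k$, including those with several optimal populations.

(ii) For every $\theta\in\Theta^k$ and every minor bandit $n$,

$$R^n_\infty(\theta)\le K\sum_{j:\Delta_j>0}\Big(\frac1{\Delta_j}+\Lambda_g(\Delta_j/K)\Big).\tag{17}$$

(iii) For every line and every $\rho\in(0,\rho^*(m))$, there is $K'$ such that, for all small $\delta>0$ and all $n\ge2$,

$$R^n_\infty(\theta^{m+\delta})\le K'\big(\delta^{-1}+\Lambda_g(\rho\delta)\big).\tag{18}$$

By (i) and (ii), $\mathcal{SA}_g$ is good and is asymptotically efficient in the sense of [1]. The bounds (8) and (18) meet at the same constant $\rho^*(m)$, and the rule does not depend on the line or on $\rho$.

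For a given rule, let $W^n(\delta)$ be the supremum of $R^n_\infty(\theta)$ over all $\theta$ whose positive gaps are at least $\delta$.

**Corollary 4** Let **(A.1)** hold and let $n$ be a minor bandit.

(i) Let $g(u)=a\log(1+u)$ with $a\ge0$. As $\delta\downarrow0$, every good rule that saves $g$ has

$$W^n(\delta)=\Omega\big(\delta^{-\max(1,\,a+1/2)}\big),$$

and $\mathcal{SA}_g$ has $W^n(\delta)=O\big(\delta^{-\max(1,\,a+1/2)}\big)$.

(ii) Let $g(u)=u^\gamma$ with $0<\gamma<1$. On every line, every good rule that saves $g$ has

$$\liminf_{\delta\downarrow0}\ \delta^{\gamma/(1-\gamma)}\log R^n_\infty(\theta^{m+\delta})\ge(1-\gamma)\Big(\frac{\gamma}{\rho^*(m)}\Big)^{\gamma/(1-\gamma)}.$$

For $\mathcal{SA}_g$ the limit exists and equals the right side.

*Proof:* In case (i), $\Lambda_g(\sigma)=\mathbb E(1+U/\sigma)^{a+1/2}$, which has order $\sigma^{-a-1/2}$ as $\sigma\downarrow0$. For the lower bound, apply both parts of Theorem 1 to a line whose fixed means all equal $m$. The upper bound follows from (17) and the monotonicity of $\Lambda_g$.

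In case (ii), put

$$G(\sigma)=\max_{u\ge0}(u^\gamma-\sigma u)=(1-\gamma)(\gamma/\sigma)^{\gamma/(1-\gamma)}.$$

Integrating (6) over the unit interval to the right of the maximizer gives $\Lambda_g(\sigma)\ge\sigma e^{G(\sigma)-\sigma}$. For $\xi\in(0,1)$ and $\sigma\le1$, we also have $\Lambda_g(\sigma)\le K_\xi\,\sigma^{-1/2}e^{G((1-\xi)\sigma)}$. Thus $\log\Lambda_g(\sigma)\sim G(\sigma)$ as $\sigma\downarrow0$. Now let $\rho\to\rho^*(m)$ in (8) and in (18). ∎

**Remark 5** Remark 2 of [1] argues that efficiency requires messages carrying reward information. Theorem 3 shows that the plays alone suffice.

The conclusion of [1] also asks about minor bandits that cannot see the plays. In that case the major bandit can relay the index $J_r$ through the graph. A minor bandit at distance $d$ then follows the same sequence with a delay of at most $d$ stages, which adds at most $dD$ to its regret. Since Theorem 1 covers centralized rules, Corollary 4 holds in that model too, on any fixed connected graph.

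## IV. Proof of Theorem 3

The main task is to bound the time for which an optimal population stays inactive. For $\theta_-<z<\mu<\theta_+$ and $y>0$, define

$$s(z,\mu)=\frac{(z-\theta_-)\,(\eta(\mu)-\eta(z))}{I(\theta_-,z)},\qquad \mathcal E(y)=\int_1^\infty e^{-vy}\,\frac{dv}v.$$

By (2), $s(z,\mu)\ge c\,(\mu-z)$. The following estimate is proved in the Appendix.

**Lemma 6** Let $\theta_-<z<\mu<\theta_+$, and let $\hat\theta_i$ be the clipped mean of the first $i$ terms of an i.i.d. reward sequence with mean $\mu$. For all $\ell\ge1$ and $\xi\in(0,1)$,

$$\mathbb P\big(\exists\,i:\ \hat\theta_i<z,\ \ iI(\hat\theta_i,z)>\ell\big)\le K\sqrt\ell\;e^{-\ell-(1-\xi)s(z,\mu)\ell}\;\mathcal E\big(c\,\xi(\mu-z)\ell\big).$$

The recorded rewards of each population may be generated in advance as an i.i.d. sequence. Write $\hat\theta_i(j)$ for the clipped mean of the first $i$ of them. Each round in which $j$ is active uses a different value of $i_j$. Let $M_j$ be the total number of rounds led by $j$.

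**Lemma 7** Let $\Delta_j>0$ and $\xi\in(0,1)$. Put $z=\theta_j+\xi\Delta_j$ and $\sigma_j=(1-\xi)^2\min\{1,s(z,\theta^*)\}$. Then

$$\mathbb E_\theta M_j\le K_\xi\Big(\frac1{\Delta_j^2}+\frac{\Lambda_g(\sigma_j)}{\Delta_j}\Big).$$

*Proof:* Fix an optimal population $o$, and put $\varepsilon=\theta^*-z=(1-\xi)\Delta_j$. Every round led by $j$ is of one of three types.

(a) $\hat\theta(j)>z$. The leader is active, so by (4) the expected number of these rounds is at most

$$\sum_i\mathbb P_\theta(\hat\theta_i(j)>z)\le\frac{4v_+}{(\xi\Delta_j)^2}.$$

(b) $\hat\theta(j)\le z$ and $o$ is active. Then $\hat\theta(o)\le z$, so the expected number of these rounds is at most

$$\sum_i\mathbb P_\theta(\hat\theta_i(o)\le z)\le\frac{4v_+}{\varepsilon^2}.$$

(c) $\hat\theta(j)\le z$ and $o$ is inactive. Then $\hat\theta(o)<\hat\theta(j)\le z$ and $i_o\,I(\hat\theta(o),z)>\ell_r$. Lemma 6 bounds the probability that round $r$ is of this type.

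It remains to sum the last bound over $r$. Put $u_r=\log r$. Since $g(u)=o(u)$, we have

$$e^{-\ell_r}\le\frac{e^{g(u_r)}}r,\qquad c\,(1+u_r)\le\ell_r\le1+u_r,\qquad \ell_r\ge(1-\xi)u_r-K_\xi.$$

The expected number of rounds of type (c) is therefore at most

$$K_\xi\sum_{r\ge1}\frac1r\sqrt{1+u_r}\;e^{g(u_r)-\sigma_ju_r}\,\mathcal E\big(c_\xi\varepsilon(1+u_r)\big).$$

Compare term $r$ with the integral over $[u_r,u_{r+1}]$. This interval has length between $1/(2r)$ and $1$. Also, $\sigma_j\le1$ and $\mathcal E$ is decreasing. So the sum is at most a constant times

$$\int_0^\infty\sqrt{1+u}\,e^{g(u)-\sigma_ju}\,\mathcal E(c_\xi\varepsilon u)\,du=\int_1^\infty\frac{\Lambda_g(\sigma_j+vc_\xi\varepsilon)}{\sigma_j+vc_\xi\varepsilon}\,\frac{dv}v\le\frac{\Lambda_g(\sigma_j)}{c_\xi\,\varepsilon}.$$

The equality is Fubini's theorem, and the inequality uses the monotonicity of $\Lambda_g$. Adding the three types proves the lemma. ∎

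**Lemma 8** If $\Delta_j>0$, the expected number of rounds $r\le t$ in which $j$ is active is at most $\ell_t/I(\theta_j,\theta^*)+K_\theta$.

*Proof:* Call round $r$ *poor* if $\hat\theta(J_r)<\theta^*-r^{-1/4}$. We first show that the expected number of poor rounds is finite.

Let $M$ be the total number of rounds with an inferior leader. It has finite mean by Lemma 7. If $r\ge2M$, then at the start of round $r$ some optimal population has at least

$$1+\frac{r-1-M}{k}\ge\frac r{2k}$$

recorded rewards. If such a round is poor, then $\hat\theta_i(o)<\theta^*-r^{-1/4}$ for some optimal $o$ and some $i\in[r/(2k),r]$. By (4), the latter event has probability at most $2kr\exp(-\sqrt r/(4kv_+))$. These bounds are summable, which proves the claim.

Choose $h\in(0,\Delta_j/4]$ with $[\theta_j-h,\theta_j+h]\subset\Theta$. Among the rounds in which $j$ is active, set aside the poor rounds, those with $r^{-1/4}>\Delta_j/4$, and those with $|\hat\theta(j)-\theta_j|>h$. By the claim and (4), their expected number is at most $K_\theta$.

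Consider any remaining round $r\le t$ in which $j$ is active. Write $i=i_j$ and $y=\hat\theta_i(j)$. Since $y\in\Theta$, it is the unclipped average. Moreover,

$$y+\Delta_j/2\le\theta^*-r^{-1/4}\le\hat\theta(J_r).$$

Hence (16) gives $iI(y,\theta^*-r^{-1/4})\le\ell_r$, and (2) then gives $i\le K_\theta\ell_r$. The function $I(y,\cdot)$ is Lipschitz on $\bar\Theta$ with constant $D/v_-$, and $\ell_rr^{-1/4}$ is bounded. Therefore

$$iI(y,\theta^*)\le\ell_r+K_\theta\,\ell_r\,r^{-1/4}\le\ell_t+K_\theta=:b.$$

Let $Z_i$ be the log-likelihood ratio of $\theta_j$ against $\theta^*$ for the first $i$ recorded rewards of $j$. By (3), $Z_i\le iI(y,\theta^*)\le b$. So the number of remaining rounds is at most $\#\{i\ge1:Z_i\le b\}$.

The sequence $(Z_i)$ is a random walk with drift $I(\theta_j,\theta^*)$ and square-integrable steps. Let $\tau$ be the first index with $Z_\tau>b$. Lorden's inequality [17] states that, for every $b\ge0$,

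$$\mathbb E[Z_\tau-b]\le\frac{\mathbb E[(Z_1^+)^2]}{\mathbb E Z_1}.$$

Wald's identity then gives $\mathbb E\tau\le b/I(\theta_j,\theta^*)+K_\theta$.

By the strong Markov property, the expected number of indices $i>\tau$ with $Z_i\le b$ is at most

$$\sum_{i\ge1}\mathbb P_\theta(Z_i\le0)\le\sum_{i\ge1}\big(\mathbb E_\theta e^{-Z_1/2}\big)^i.$$

This series converges, because $\mathbb E_\theta e^{-Z_1/2}$ is the Hellinger affinity of two distinct laws and so is less than $1$. ∎

**Final steps in the proof of Theorem 3**

The major bandit samples an inferior population $j$ once at the start. It samples $j$ at most $k+1$ times in a round led by $j$, and once in any other round in which $j$ is active. At most $t$ rounds have begun by stage $t$, and $\ell_t=\log t-g(\log t)$ for large $t$. Assertion (i) follows from Lemmas 7 and 8.

A minor bandit plays each leader $J_r$ for $k+1$ stages, so $T^n_\infty(j)\le(k+1)(1+M_j)$. Since $\Delta_j\le D^2/\Delta_j$, Lemma 7 gives

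$$\Delta_j\,\mathbb E_\theta T^n_\infty(j)\le K_\xi\big(\Delta_j^{-1}+\Lambda_g(\sigma_j)\big).\tag{19}$$

For $\xi=1/2$, the bounds $s(z,\theta^*)\ge c(\theta^*-z)$ and $\Delta_j\le D$ imply $\sigma_j\ge\Delta_j/K$. Summing (19) over the inferior populations proves (ii).

For (iii), take $\theta=\theta^{m+\delta}$. Populations with mean below $m$ have gaps bounded away from zero, so their terms in (19) stay bounded as $\delta\downarrow0$. A population with mean $m$ has gap $\delta$, and for it $z=m+\xi\delta$. Since $\eta'=1/V$,

$$(1-\xi)^2\,s(m+\xi\delta,\,m+\delta)\sim(1-\xi)^3\rho^*(m)\,\delta\qquad(\delta\downarrow0).$$

Choose $\xi$ with $(1-\xi)^3\rho^*(m)>\rho$. Then (19) and the monotonicity of $\Lambda_g$ give (18). ∎

## V. Conclusions

For exponential families with means in a bounded interval, each $o(\log t)$ term in the theorem of [1] can be improved, but the improvements are linked through the transform $\Lambda_g$. The minor bandits can keep the optimal order $1/\delta$ while the major bandit saves $\frac12\log\log t$. A larger coefficient raises their exponent by the same amount, and a saving of a power of $\log t$ makes their regret exponential in a power of $1/\delta$. Messages do not improve these rates.

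We have not determined the constant factor in front of $\Lambda_g$ or the best dependence on $k$. Unbounded parameter sets and nonparametric reward classes also remain open.

## VI. Appendix

*Proof of Lemma 6:* Put $\varepsilon=\mu-z$, $s=s(z,\mu)$, $c_1=2v_-/v_+$ and $b=c_1\xi\varepsilon\ell/2$. For $0<w\le z-\theta_-$, let $L_i(w)$ be the likelihood ratio of mean $z-w$ against mean $\mu$, based on the first $i$ rewards. Then

$$S_i=\int_0^{z-\theta_-}L_i(w)\,e^{-b/w}\,\frac{dw}w$$

is a nonnegative martingale. The substitution $v=D/w$ gives $S_0\le\mathcal E(b/D)$.

Suppose that for some $i$ we have $y:=\hat\theta_i<z$ and $A:=iI(y,z)>\ell$. Put $d=z-y$, so that $0<d\le z-\theta_-$. We bound $S_i$ from below.

Because $y<\theta_+$, the unclipped average is at most $y$. The ratio $L_i(w)$ decreases in that average, so (3) gives

$$\log L_i(w)\ge iI(y,\mu)-iI(y,z-w).\tag{20}$$

Consider the first term. By (2), $I(y,\mu)\ge I(y,z)+d\,(\eta(\mu)-\eta(z))$. Hence $iI(y,\mu)\ge A(1+\varphi)$, where

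$$\varphi=\frac{d\,(\eta(\mu)-\eta(z))}{I(z-d,z)}.$$

By convexity, $I(z-d,z)/d$ is nondecreasing in $d$, so $\varphi\ge s$. By (2) and $\eta'\ge1/v_+$, we also have $\varphi\ge c_1\varepsilon/d$. Combining these bounds with weights $1-\xi$ and $\xi$, and using $A>\ell$, we get

$$iI(y,\mu)\ge A+(1-\xi)s\ell+2b/d.\tag{21}$$

For the second term, restrict $w$ to the interval $[d-d/(2\sqrt A),\,d]$. It lies in $[d/2,d]$ because $A>1$. Since $A\ge id^2/(2v_+)$, on this interval we have

$$iI(y,z-w)\le\frac{i\,d^2}{8Av_-}\le\frac{v_+}{4v_-},\qquad \frac{e^{-b/w}}w\ge\frac{e^{-2b/d}}d.\tag{22}$$

Integrating over the interval and using (20)–(22), we obtain

$$S_i\ge\frac1{2\sqrt A}\exp\Big(A+(1-\xi)s\ell-\frac{v_+}{4v_-}\Big)\ge\frac c{\sqrt\ell}\;e^{\ell+(1-\xi)s\ell}.$$

The last step holds because $e^A/\sqrt A$ increases for $A\ge1$. Ville's inequality, $\mathbb P(\sup_iS_i\ge x)\le S_0/x$ for $x>0$, completes the proof. ∎
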